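# A Degree Gap For The Average Reward In Partially Observable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reward process built on a linear predictive state representation (PSR) of dimension $n$, the average reward of a $k$-state controller is a rational function of degree $O(kn)$ in the controller's parameters (Grinberg & Precup, 2013). We ask whether linearity is necessary for such a bound, and show that it is. Consider any reward process with $m$ action-observation pairs and nonconstant average reward, in which repeating some action restores the initial state, exactly or asymptotically. Suppose the degree is at most $\frac1{12}k\log_m k$ for all large $k$. Then the observations form a linear PSR, and after potential-based shaping the rewards are linear in a finite-dimensional state. Consequently, the degree is either $O(k)$ or at least of order $k\log k$ infinitely often. The gap is optimal up to a constant factor, since some nonlinear processes have degree $O(k\log k)$. We also show that degree at most $Ck$ bounds the dimension by a double exponential in $C$, and that this too is attained. The proof rests on a rationality criterion for noncommutative power series.

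## 1. Introduction

An agent that cannot see the state of its environment is often given a finite-state controller, whose parameters are tuned to maximize the average reward. The difficulty of this search depends on the shape of the average reward as a function of those parameters. In a finite partially observable Markov decision process (POMDP), the function is rational, by the perturbation theory of Markov chains (Schweitzer, 1968). Grinberg & Precup (2013) extended this fact to linear *predictive state representations* (PSRs) (Littman et al., 2001). For their ergodic linear *predictive-state reward processes* (PRPs) of dimension $n$, the degree on $k$-state controllers is $O(kn)$. Müller & Montúfar (2022) later obtained finer bounds for memoryless policies in POMDPs.

These results lead from a model to a degree bound. Grinberg and Precup also define nonlinear PRPs, but do not analyze them. If degree measures the complexity of policy search, one would like to know whether a larger class of processes enjoys the same bound. Linear PSRs are characterized by the finite rank of their matrix of predictions (Singh et al., 2004). That condition concerns the whole model, whereas the average reward gives one number per controller. We know of no earlier result that deduces finite dimension from the degree of the average reward.

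Section 4 gives such a result for processes that can be made to forget their past. No finite-dimensional state, linear or otherwise, is assumed. We show that degree $O(k)$ characterizes linear processes up to reward shaping, and that a small multiple of $k\log k$ already forces linearity. Examples show that the order $k\log k$ cannot be raised. In particular, rationality alone does not imply linearity.

The main tool, developed in Section 3, concerns a noncommutative power series evaluated on $k\times k$ matrices. The closest result we know is due to Kaliuzhnyi-Verbovetskyi & Vinnikov (2014, Chapter 6): a noncommutative function that is polynomial at every size, with degree bounded independently of the size, is a noncommutative polynomial. Being rational at every size does not imply noncommutative rationality (Augat, 2017; Klep et al., 2019). We allow both denominators and growing degrees, and determine the order of growth at which the implication starts to fail. All proofs are in the appendix.

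## 2. Background and notation

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. Put $\Sigma=\mathcal A\times\mathcal O$ and $m=|\Sigma|\ge2$. A *reward process* is given by two functions.

- For $w\in\Sigma^*$, $P(w)\geq 0$ is the probability of the observations in $w$ when the actions in $w$ are taken. Thus $P(\emptyset)=1$ and $\sum_oP(wao)=P(w)$ for every $a$. A history $w$ is *feasible* if $P(w)>0$.
- For feasible $w$, $r(w,a)$ is the expected reward for taking action $a$ after $w$. We assume that $r$ is bounded.

Write $F_a(w)=P(w)r(w,a)$. Here and below, products with $P(w)$ are zero on infeasible histories.

A $k$-state controller has a fixed initial state, action probabilities $\pi(a|q)$ and transition probabilities $\eta(q'|q,a,o)$. These numbers form its direct parametrization $\theta$, which ranges over a product of simplices $\Theta_k$. The controller is *positive* if all of them are positive. Its average reward is

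$$J(\theta)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E_\theta[R_t].$$

**Definition 1.** *The degree $D(k)$ is the least $d$ for which there are polynomials $U,V$ of degree at most $d$, with $V$ not identically zero on $\Theta_k$, such that $VJ=U$ at every positive $\theta\in\Theta_k$. If there is no such $d$, then $D(k)=\infty$.*

### 2.1. Linear reward processes

For matrices indexed by $\Sigma$ and a word $w=\sigma_1\cdots\sigma_t$, write $\mathbf M_w=\mathbf M_{\sigma_1}\cdots\mathbf M_{\sigma_t}$.

**Definition 2.** *A reward process is linear of dimension $n$ if there are $n\times n$ matrices $\mathbf M_\sigma$ and vectors $\mathbf p_0,\mathbf m_*,\mathbf r_a$ such that*

$$P(w)=\mathbf p_0^\top\mathbf M_w\mathbf m_*,\qquad F_a(w)=\mathbf p_0^\top\mathbf M_w\mathbf r_a .$$

Every linear PRP has this form. The definition differs from that of Grinberg and Precup in two respects: the reward is averaged over the next observation, and the state may have coordinates that predict only rewards. These are the reward-predictive state representations of Baisero & Amato (2021). They include all finite POMDPs.

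Two processes are *equivalent* if they have the same $P$ and their rewards satisfy

$$r'(w,a)=r(w,a)+\sum_o\frac{P(wao)}{P(w)}\Phi(wao)-\Phi(w)\tag{1}$$

for a bounded function $\Phi$. This is potential-based shaping (Ng et al., 1999). The added terms telescope in expectation, so equivalent processes have the same $J$.

The bound of Grinberg and Precup takes the following form, which needs no ergodicity assumption.

**Proposition 1.** *A process equivalent to a linear process of dimension $n$ has $D(k)\le2nk$ for all $k$.*

## 3. The degree of a series on matrices

This section is algebraic. A *series* is a function $f:\Sigma^*\to\mathbb R$. Its *rank* is the rank of the infinite Hankel matrix $(f(uv))_{u,v\in\Sigma^*}$. The series of finite rank are exactly the noncommutative rational series (Fliess, 1974).

Let $X=(X_\sigma)_{\sigma\in\Sigma}$ be $k\times k$ matrices whose entries are distinct commuting variables. Then

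$$f(X)=\sum_wf(w)X_w$$

is a matrix of formal power series. If its entries are rational functions, let $Q_k$ be their least common denominator, and let $d_f(k)$ be the largest degree of $Q_k$ or of an entry of $Q_kf(X)$. Otherwise set $d_f(k)=\infty$.

We first need to know how long a word can be read from matrices of size $k$. The classical argument reaches length $2k-1$ (Amitsur & Levitzki, 1950), which is too short for our purpose. Put

$$N_k=\left\lfloor\tfrac15k\log_mk\right\rfloor .$$

**Lemma 2.** *For all large $k$ and all $N\le N_k$, the matrices $X_w$ with $w\in\Sigma^N$ are linearly independent over $\mathbb R$.*

The proof of this auxiliary fact draws on several known ideas. It views monomials as Eulerian trails (Swan, 1963) and isolates a word by an automaton (compare Arvind et al., 2016). It treats periodic factors separately, as Shirshov (1957) does, and uses the order of suffixes under a shift, as Burrows & Wheeler (1994) do.

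The next lemma says that a slowly growing denominator cannot couple two diagonal blocks.

**Lemma 3.** *Suppose that $d_f(k)=o(k^2)$. For every $k$ with $d_f(2k)<\infty$, there are polynomials $p,p'$ with constant term $1$ such that, after scaling $Q_{2k}$,*

$$Q_{2k}\begin{pmatrix}X&Z\\0&Y\end{pmatrix}=p(X)\,p'(Y)$$

*for all tuples $X,Y,Z$ of $k\times k$ matrices.*

Together the lemmas give our rationality criterion.

**Theorem 4.** *If $d_f(k)\le\frac1{11}k\log_mk$ for all large $k$, then $f$ has finite rank. If $d_f(k)\le Ck$ for all $k$, where $C\ge1$, then the rank is at most $\exp\exp(O_m(C))$.*

The proof uses $p$ and $p'$ to perform row and column operations on the Hankel matrix. These show that words of length between $d_f(2k)$ and $N_k$ add nothing to its rank. The intervals for consecutive $k$ overlap, so the rank stops growing.

## 4. Reward processes of low degree

The average reward ignores transient behavior. To recover a process from it, we must be able to return to the starting point. Fix an action $b$, and let $\mathcal I_T=(\{b\}\times\mathcal O)^T$ be the set of possible records of $T$ repetitions of $b$.

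**Definition 3.** *A reward process is forgetful if, for some action $b$, the following hold with $J_0=r(\emptyset,b)$ and with $h$ ranging over feasible histories.*

*(F1) For $g=P$, for each $g=F_a$, and for every word $w$,*

$$\lim_{T\to\infty}\ \sup_h\left|\frac1{P(h)}\sum_{z\in\mathcal I_T}g(hzw)-g(w)\right|=0 .$$

*(F2) The expected reward under $b$ converges at a summable rate:*

$$\sum_{T\ge0}\ \sup_h\left|\frac1{P(h)}\sum_{z\in\mathcal I_T}F_b(hz)-J_0\right|<\infty .$$

Every process with a reset action is forgetful, however it behaves between resets. So is a finite POMDP in which some action has an irreducible aperiodic transition matrix, when started from the stationary distribution of that matrix.

For a forgetful process, define the bounded function

$$\Phi(h)=\sum_{T\ge0}\left(\frac1{P(h)}\sum_{z\in\mathcal I_T}F_b(hz)-J_0\right).$$

Let $r'$ be given by (1), and put

$$A(w,a)=r'(w,a)-J_0,\qquad G_a(w)=P(w)A(w,a).$$

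Thus $A$ is the advantage function of the policy that always plays $b$, and $A(w,b)=0$. Controllers that make rare excursions from this policy connect $J$ to Section 3.

**Lemma 5.** *In a forgetful process, for every $a\in\mathcal A$ and $\sigma\in\Sigma$, the series $f(w)=G_a(w\sigma)$ satisfies $d_f(k)\le D(k+2)$ for all $k$.*

We can now state the main result.

**Theorem 6.** *For a forgetful process whose average reward is not the same for all controllers, the following are equivalent.*

1. *The process is equivalent to a linear reward process.*
2. *$D(k)=O(k)$.*
3. *$D(k)\le\frac1{12}k\log_mk$ for all large $k$.*

*If $D(k)\le Ck$ for all $k$, where $C\ge1$, then the linear process can be chosen with dimension at most $\exp\exp(O_m(C))$.*

Equivalence leaves $P$ unchanged. Conditions 2 and 3 mention only rewards, yet they imply that the action-observation process itself is exactly a linear PSR. Since a constant average reward has degree zero, we also obtain a dichotomy.

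**Corollary 7.** *Every forgetful process has either $D(k)=O(k)$, or $D(k)>\frac1{12}k\log_mk$ for infinitely many $k$.*

### 4.1. Role of the hypotheses

Constant average reward must be excluded, because any observation process can be given zero rewards. Shaping must be allowed, because $J$ cannot detect it. Forgetting cannot be dropped either, even if every positive controller has an almost surely constant average reward.

**Proposition 8.** *Take actions $0,1$ and one observation. Let the reward at each step be the square of the fraction of ones among the actions taken so far. Then $D(k)\le4k$, but the process is not equivalent to a linear one.*

### 4.2. Examples at the threshold

One family of examples shows that both bounds in Theorem 6 have the right order. Take actions $0,1,b$ and one observation. Actions $0$ and $1$ pay nothing. Action $b$ pays $g(w)$ and resets the process, where $w$ is the binary word entered since the last reset.

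For $\ell\ge1$, let $s_\ell(w)$ be zero unless $w$ is a concatenation of all $2^\ell$ binary words of length $\ell$, each used once. In that case let it be the sign of the permutation in which they appear. For a nonempty set $\Lambda$ of positive integers, put $g=\sum_{\ell\in\Lambda}s_\ell$. The rewards then lie in $\{-1,0,1\}$.

**Proposition 9.** *This process is forgetful, has nonconstant average reward, and satisfies*

$$D(k)\le2k+2+2\max\{\ell2^\ell:\ell\in\Lambda,\ 2^\ell<2k\},$$

*where $\max\emptyset=0$. Every equivalent linear process has dimension at least $\binom{2^\ell}{2^{\ell-1}}-2$ for each $\ell\in\Lambda$.*

Three choices of $\Lambda$ are of interest.

- If $\Lambda$ contains all positive integers, then $D(k)=O(k\log k)$ and no equivalent process is linear. So the threshold is optimal up to a constant factor.
- If $\Lambda$ is infinite and sparse enough, then no equivalent process is linear, although $D(k)\le3k$ infinitely often. So "infinitely many" in Corollary 7 cannot become "all large".
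- If $\Lambda=\{\ell\}$, then $D(k)\le(4\ell+4)k$ and the dimension is at least $2^{2^{\ell-1}}-2$. So the double exponential is necessary.

## 5. Conclusion and future work

Among forgetful processes with nonconstant average reward, the degree bound of Grinberg and Precup characterizes linearity up to shaping. A nonlinear representation may describe a process more compactly, but it cannot enlarge the class with degree $O(k)$. Outside that class, the degree reaches order $k\log k$ infinitely often.

We have not optimized the constant $1/12$. It would also be useful to have a stable version of Theorem 6, in which an average reward close to a function of low degree yields a nearby linear model. Our proof uses exact divisibility of polynomials and gives no such statement.

## Appendix

For a controller, write $K_{ao}[q,q']=\pi(a|q)\eta(q'|q,a,o)$ and $\pi_a=(\pi(a|q))_q$.

### A.1. Proof of Proposition 1

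We may assume that the process is linear. Let $\mathbf E=\sum_\sigma\mathbf M_\sigma\otimes K_\sigma$, and let $\mathbf e$ be the indicator vector of the controller's initial state. The expected reward at step $t+1$ is

$$c_t=(\mathbf p_0\otimes\mathbf e)^\top\mathbf E^t\sum_a\mathbf r_a\otimes\pi_a .$$

A bounded linear recurrent sequence has a Cesàro limit, so $J=\lim_{z\uparrow1}(1-z)\sum_tc_tz^t$. Both $\det(I-z\mathbf E)$ and its product with $(1-z)\sum_tc_tz^t$ are polynomials in $(z,\theta)$ of degree at most $2nk$ in $\theta$.

Expand both in powers of $1-z$. Let $V$ be the first coefficient of the determinant that is not identically zero on $\Theta_k$, and let $U$ be the coefficient of the same power in the product. Dividing by that power and letting $z\uparrow1$ gives $VJ=U$. ∎

### A.2. Proof of Lemma 2

Order $\Sigma$ and compare words lexicographically. Fix $w=w_0\cdots w_{N-1}$. We will assign colors $c(0),\dots,c(N)$, using at most $k$ colors. For $0\le i<N$, let edge $i$ go from $c(i)$ to $c(i+1)$ with label $w_i$. The coloring will have this property:

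$(*)$ Every walk from $c(0)$ that uses each edge exactly once spells a word $v\le w$.

This suffices. Identify the colors with matrix indices. The monomial $\prod_iX_{w_i}[c(i),c(i+1)]$ has a positive coefficient in entry $(c(0),c(N))$ of $X_w$. By $(*)$, it does not occur in that entry of $X_v$ for $v>w$. Taking $w$ to be the least word in a nontrivial linear combination shows that the combination is nonzero.

**Step 1: a weighted order on factors.** Extend $w$ to an infinite word arbitrarily, and put $L=\lfloor\frac12\log_mk\rfloor$. Call a word $v$ *periodic* if there is $q\in\{1,\dots,L\}$ with $v_{t+q}=v_t$ whenever both sides are defined. Factors of periodic words are periodic.

For $i\ge0$, let $\lambda_i$ be the shortest nonperiodic factor starting at $i$, if there is one of length at most $L^2$. Otherwise let $\lambda_i$ be the factor of length $L^2$ starting at $i$. Every proper prefix of $\lambda_i$ is periodic and shorter than $L^2$. Hence:

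- no $\lambda_i$ is a proper prefix of another;
- $\lambda_i$ without its first letter is a prefix of $\lambda_{i+1}$;
- there are at most $L^3m^{L+1}$ distinct words $\lambda_i$, since each is a periodic word followed by one letter.

Write $\operatorname{lcp}$ for the length of the longest common prefix. List the distinct $\lambda_i$ in increasing order. Give the first one height $0$, and let the height rise by $2(L^2-\operatorname{lcp}(\lambda,\lambda'))>0$ between adjacent words $\lambda<\lambda'$. Between nonadjacent words the rise is at least the value of the same expression, since some adjacent pair between them has the same $\operatorname{lcp}$. Let $\rho_i$ be the height of $\lambda_i$. Then $0\le\rho_i\le2L^5m^{L+1}=o(k)$.

We claim that

$$\rho_j<\rho_i\ \text{ and }\ w_j=w_i\quad\Longrightarrow\quad\rho_{i+1}-\rho_{j+1}\ge\rho_i-\rho_j+2.\tag{2}$$

Choose positions $j=i_0,i_1,\dots,i_s=i$ whose words are the consecutive list entries from $\lambda_j$ to $\lambda_i$. These words share their first letter. By the first two facts above, $\lambda_{i_0+1}<\dots<\lambda_{i_s+1}$, and the $\operatorname{lcp}$ of each consecutive pair has dropped by one. Each of the $s\ge1$ rises therefore grows by at least $2$. This proves (2).

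**Step 2: the coloring.** Put $x_i=\lfloor i/L\rfloor+\rho_i$. Cut $\{0,\dots,N-1\}$ into intervals of length $L^2$, the last possibly shorter.

Suppose an interval contains a position $i$ with $\lambda_i$ periodic. Take the first such $i$, and call the positions from $i$ to the end of the interval a *loop*. Since $\lambda_i$ has length $L^2$, the letters in the loop have a period $q\le L$. Color these positions with $q$ new colors according to their residues modulo $q$.

Give every other position $i<N$ the color $x_i$, and give $N$ a new color. The number of colors is at most $2N/L+o(k)\le(\frac45+o(1))k$.

**Step 3: proof of $(*)$.** Let a walk use the edges in the order $j_0,\dots,j_{N-1}$. Exactly one edge leaves the colors of a given loop. Exactly one edge enters them, unless the walk starts there, in which case none does. So the walk uses the edges indexed by the loop consecutively. Within a loop, the residue advances by one at each step and determines the letter. We may therefore assume, without changing the word spelled, that these edges are used in increasing order. It follows that

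$$x_{j_{t+1}}=x_{j_t+1}\qquad(0\le t<N-1).$$

If $j_t=t$ for all $t$, we are done. Otherwise let $i$ be the first time with $j_i\ne i$. Then $j_i>i$, and $j_t\ge i$ for all $t\ge i$. Position $i$ is not in a loop, so $\lambda_i$ is nonperiodic and $x_{j_i}=x_i$. This gives $\rho_{j_i}\le\rho_i$. Equality would imply $\lambda_{j_i}=\lambda_i$ and $0<j_i-i<L$, making $\lambda_i$ periodic. Hence the inequalities

$$\rho_{j_t}<\rho_t,\qquad x_{j_t}\le\lfloor i/L\rfloor+\rho_t\tag{3}$$

hold at $t=i$.

Whenever (3) holds, $w_{j_t}\le w_t$. If this inequality is strict and the earlier letters agree, then $v<w$. If the letters are equal and $t<N-1$, then (2) gives

$$x_{j_{t+1}}=x_{j_t+1}\le x_{j_t}+1+(\rho_{t+1}-\rho_t-2)\le\lfloor i/L\rfloor+\rho_{t+1}-1 .$$

Since $j_{t+1}\ge i$, this proves (3) at $t+1$. Thus $v$ is smaller than $w$ at their first difference, if they have one. ∎

### A.3. Proof of Lemma 3

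Suppose a reduced fraction $U/V$ is a formal power series. Then $V$ divides $U$ in the completion of the local ring at the origin. By faithful flatness it does so in the local ring itself, so $V(0)\ne0$. We may thus normalize $Q_k(0)=1$ at every size where it is defined.

The polynomials $V$ for which $Vf(X)$ is polynomial are exactly the multiples of $Q_k$. Since $f(SXS^{-1})=Sf(X)S^{-1}$, the normalized $Q_k$ is invariant under simultaneous conjugation. Conjugation by $\operatorname{diag}(tI,I)$ multiplies the block $Z$ by $t$. So the polynomial in the lemma is independent of $Z$, and equals $q(X,Y):=Q_{2k}(X\oplus Y)$.

Take $j$ large, and let $W,W'$ be tuples of variable matrices of sizes $2k$ and $(j-2)k$. We have $f(W\oplus W')=f(W)\oplus f(W')$, so $Q_{jk}(W\oplus W')f(W)$ is polynomial. Comparing coefficients in $W'$ shows that $Q_{2k}(W)$ divides $Q_{jk}(W\oplus W')$. Specializing and permuting blocks, we find that the nonzero polynomial

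$$Q_{jk}(X^{(1)}\oplus\dots\oplus X^{(j)})$$

is divisible by $q(X^{(s)},X^{(t)})$ for all $s<t$.

If an irreducible factor of $q$ involved both $X$ and $Y$, its $\binom j2$ copies would be pairwise nonassociate irreducible factors of this polynomial. Then $\binom j2\le d_f(jk)$, which fails for large $j$. Hence each irreducible factor involves only $X$ or only $Y$. ∎

### A.4. Proof of Theorem 4

Under either hypothesis, $d_f(k)=o(k^2)$. There is also a $k_0$ such that, for all $k\ge k_0$, Lemma 2 applies and

$$d_f(2k)\le N_{k-1}.$$

Under the second hypothesis we can take $k_0=\max(k_m,\lceil m^{20C}\rceil)$, where $k_m$ depends only on $m$.

Fix $\sigma\in\Sigma$ and let $H_N=(f(u\sigma v))_{|u|,|v|\le N}$. Fix $k\ge k_0$, and write $d=d_f(2k)$ and $N=N_k$. On the block triangular tuple of Lemma 3, the upper right block of $f$ is

$$\sum_{u,\tau,v}f(u\tau v)\,X_uZ_\tau Y_v .$$

Multiply by $p(X)p'(Y)$ and extract the coefficient of each entry of $Z_\sigma$. This shows that

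$$\sum_{u,v}f(u\sigma v)\,\big(p(X)X_u\big)\otimes\big(p'(Y)Y_v\big)\tag{4}$$

has polynomial entries of total degree less than $d$.

By Lemma 2, for each $|u|\le N$ there is a linear functional $\varphi_u$ on matrices of power series with the following properties. It depends only on the homogeneous part of degree $|u|$, and $\varphi_u(X_{u'})=\delta_{uu'}$ when $|u'|=|u|$. Define matrices indexed by words of length at most $N$:

$$B[u,u']=\varphi_u(pX_{u'}),\qquad B'[v,v']=\varphi_v(p'Y_{v'}).$$

Since $p(0)=1$, the entry $B[u,u']$ is zero for $|u'|>|u|$ and is $\delta_{uu'}$ for $|u'|=|u|$. The same holds for $B'$. Both matrices are therefore lower unitriangular when words are ordered by length.

The $(u,v)$ entry of $BH_NB'^\top$ is the value of $\varphi_u\otimes\varphi_v$ on (4). It vanishes if $|u|+|v|\ge d$. So this matrix has the same rank as its submatrix on words of length at most $d$. By triangularity, that submatrix is $H_d$ multiplied on both sides by invertible matrices. Hence

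$$\operatorname{rank}H_{N_k}=\operatorname{rank}H_{d_f(2k)}\le\operatorname{rank}H_{N_{k-1}}\qquad(k\ge k_0).$$

As $N_k\to\infty$, every $H_N$ has rank at most $\operatorname{rank}H_{d_f(2k_0)}\le m^{d_f(2k_0)+1}$. Each column index of the Hankel matrix of $f$ is empty or begins with some $\sigma$. So $f$ has rank at most $1+m^{d_f(2k_0)+2}$, which gives both claims. ∎

### A.5. Proof of Lemma 5

**Step 1: (F1) holds for each $G_a$.** We have $P\Phi=\sum_{s\ge0}g_s$, where

$$g_s(w)=\sum_{z\in\mathcal I_s}F_b(wz)-J_0P(w).$$

Each $g_s$ satisfies (F1). By (F2), $|g_s|\le\kappa_sP$ for a summable sequence $\kappa_s$, so $P\Phi$ satisfies (F1) too. The same then holds for

$$G_a(w)=F_a(w)-J_0P(w)+\sum_o(P\Phi)(wao)-(P\Phi)(w),$$

and for $\bar G=|\mathcal A|^{-1}\sum_aG_a$.

**Step 2: a family of controllers.** Let $\xi=(\alpha,X,\beta)$ consist of two vectors of length $k$ and a tuple of $k\times k$ matrices. Let it range over the box where all entries lie in $(0,\frac1{2m(k+1)})$. For $0<\varepsilon<1$, define a controller $\theta_\varepsilon(\xi)$ with states $0,1,\dots,k,*$.

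- In state $0$ it plays $b$. It moves to $q\in\{1,\dots,k\}$ with probability $\varepsilon\alpha_q$, and otherwise stays.
- In state $q\in\{1,\dots,k\}$ it plays a uniformly random action. On the resulting pair $\tau$, it moves to $q'\in\{1,\dots,k\}$ with probability $|\mathcal A|X_\tau[q,q']$. If $\tau=\sigma$, it moves to $*$ with probability $|\mathcal A|\beta_q$. With the remaining probability, which is at least $1/2$, it moves to $0$.
- In state $*$ it plays $a$ and moves to $0$.

The parameters are affine in $\xi$. Put

$$\Psi(\xi)=\alpha^\top\bar G(X)\mathbf 1+\alpha^\top f(X)\beta .$$

Both series converge absolutely and uniformly, because their coefficients are bounded and

$$0\le\alpha^\top X_w\beta\le\alpha^\top X_w\mathbf 1\le(2m)^{-|w|}.\tag{5}$$

Run the controller from any feasible history and any controller state. Let $e_t$ be the expected advantage at step $t$. We claim that for each $\zeta>0$ there are $\varepsilon$ and $t$ such that

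$$|e_t-\varepsilon\Psi(\xi)|\le\varepsilon\zeta\tag{6}$$

for all $\xi$ and all starting conditions.

Let $h_s$ be the history after step $s$, and set

$$\gamma_s(g,w)=\mathrm E\left[\mathbf 1\{\text{the controller is in state }0\text{ during step }s\}\,\frac{g(h_sw)}{P(h_s)}\right].$$

State $0$ contributes nothing to $e_t$, since $A(\cdot,b)=0$. Splitting according to the last visit to $0$ gives

$$e_t=\varepsilon\sum_{|w|\le t-2}\gamma_{t-1-|w|}(\bar G,w)\,\alpha^\top X_w\mathbf 1+\varepsilon\sum_{|w|\le t-3}\gamma_{t-2-|w|}(G_a,w\sigma)\,\alpha^\top X_w\beta+O(2^{-t}).$$

The error term covers runs that have not yet visited $0$.

Fix $T\le s$. The controller is in state $0$ throughout steps $s-T+1,\dots,s$, except with probability $O(T\varepsilon+2^{T-s})$. Given that event and $h_{s-T}=h$, the last $T$ pairs have law $P(hz)/P(h)$ on $\mathcal I_T$, because departures from $0$ do not depend on observations. By Step 1, for $g=\bar G$ or $G_a$,

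$$|\gamma_s(g,w)-g(w)|\le\omega_T(w)+O(T\varepsilon+2^{T-s}),$$

where $\omega_T(w)\to0$ as $T\to\infty$, independently of $\xi$ and of the start. The quantities $\gamma_s(g,w)$ are bounded by $\sup|A|$. To obtain (6), first truncate the sums using (5). Then choose $T$ large, then $\varepsilon$ small, and finally $t$ large.

**Step 3: passing to positive controllers.** For a positive $\theta'\in\Theta_{k+2}$ and $0<\delta<1$, let

$$\theta(\xi)=(1-\delta)\theta_\varepsilon(\xi)+\delta\theta'.$$

This controller is positive. Over any $t$ steps it can be coupled with $\theta_\varepsilon(\xi)$, with failure probability at most $2\delta t$. Conditioning at the start of such a window and using (6), we see that its expected advantage at every late step is within $\varepsilon\zeta+4\delta t\sup|A|$ of $\varepsilon\Psi(\xi)$. Shaping preserves $J$. So for small $\delta$, and for every $\xi$ and $\theta'$,

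$$\left|\frac{J(\theta(\xi))-J_0}{\varepsilon}-\Psi(\xi)\right|\le2\zeta .$$

Assume that $d=D(k+2)$ is finite, and take $U,V$ from Definition 1. For fixed $\xi$, varying $\theta'$ covers a relatively open subset of $\Theta_{k+2}$. We can therefore choose $\theta'$ so that $V(\theta(\xi))$ is a nonzero polynomial in $\xi$.

Letting $\zeta\to0$, we obtain functions $\Psi_i\to\Psi$ and polynomials $U_i,V_i$ in $\xi$ of degree at most $d$, with $V_i\ne0$ and $V_i\Psi_i=U_i$ on the box. Scale the joint coefficient vector of $(U_i,V_i)$ to have norm one, and pass to a convergent subsequence. Its limit $(U_\infty,V_\infty)$ is nonzero and satisfies $V_\infty\Psi=U_\infty$ on the box. This forces $V_\infty\ne0$. By analyticity, the identity holds for formal power series.

**Step 4: extracting the entries.** The series $\Psi$ is a combination of the distinct monomials $\alpha_q$ and $\alpha_q\beta_{q'}$. Their coefficients are the entries of $\bar G(X)\mathbf 1$ and of $f(X)$. Differentiating in $\alpha$ and $\beta$ shows that these coefficients are rational in $X$.

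Let $Q(X)$ be their least common denominator. Then $(Q\Psi)/Q$ is the reduced form of $\Psi$, so $Q$ and $Q\Psi$ have degree at most $d$. Hence $d_f(k)\le d$. ∎

### A.6. Proof of Theorem 6

Proposition 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume 3. By Lemma 5, each series $f(w)=G_a(w\sigma)$ satisfies

$$d_f(k)\le\tfrac1{12}(k+2)\log_m(k+2)\le\tfrac1{11}k\log_mk$$

for large $k$. By Theorem 4, these finitely many series have ranks bounded by some $n_0$.

Let $\mathcal V$ be the span of the functions $w\mapsto G_a(wv)$, over all $a\in\mathcal A$ and $v\in\Sigma^*$. When $v$ is nonempty, such a function is a Hankel column of one of the series above. So $\dim\mathcal V\le|\mathcal A|(1+mn_0)$. The space $\mathcal V$ is also closed under each map $\phi\mapsto\phi(\,\cdot\,\tau)$ with $\tau\in\Sigma$.

If all $G_a$ vanished, every controller would have average reward $J_0$. Hence $G_a(v)\ne0$ for some $a$ and $v$. By Step 1 of A.5, for every $w$,

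$$\lim_{T\to\infty}\sum_{z\in\mathcal I_T}G_a(wzv)=P(w)\,G_a(v).$$

Each sum on the left, as a function of $w$, belongs to $\mathcal V$. A finite-dimensional space of functions is closed under pointwise limits, so $P\in\mathcal V$.

Arrange a basis of $\mathcal V$ as a row vector $\boldsymbol\phi(w)$. There are matrices $\mathbf M_\tau$ and vectors $\mathbf m_*,\mathbf r_a$ with

$$\boldsymbol\phi(w\tau)=\boldsymbol\phi(w)\mathbf M_\tau,\qquad P=\boldsymbol\phi\,\mathbf m_*,\qquad J_0P+G_a=\boldsymbol\phi\,\mathbf r_a .$$

With $\mathbf p_0^\top=\boldsymbol\phi(\emptyset)$, these represent $(P,r')$ as a linear process. This proves 1.

If $D(k)\le Ck$ for all $k$, then $d_f(k)\le3Ck$. The second part of Theorem 4 now gives the dimension bound. ∎

### A.7. Proof of Proposition 8

With one observation, the state of a positive controller is a Markov chain with positive transition matrix $\sum_aK_a$. By Cramer's rule, its stationary distribution $\mu$ has numerators and a common denominator of degree at most $2(k-1)$ in $\theta$. The fraction of ones converges almost surely to $\mu^\top\pi_1$. So $J=(\mu^\top\pi_1)^2$ and $D(k)\le4k$.

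Suppose an equivalent linear process has dimension $n$. Its total reward along $1^s0^t$ is a function of $s$ plus the product of $\mathbf p_0^\top\mathbf M_1^s$ with a vector depending on $t$. As a matrix indexed by $s,t\ge1$, it therefore has rank at most $n+1$. By equivalence, it equals

$$s+\sum_{j=1}^t\frac{s^2}{(s+j)^2}+O(1)=s+\frac{st}{s+t}+O(1).$$

Replace $(s,t)$ by $(Ts,Tt)$, divide by $T$, and let $T\to\infty$. The matrix $\big(s+\frac{st}{s+t}\big)$ then has rank at most $n+1$. This is impossible, because the Cauchy matrices $\big(\frac1{s+t}\big)_{s,t\le N}$ are invertible for all $N$. ∎

### A.8. Proof of Proposition 9

The action $b$ is a reset, so the process is forgetful. Always playing $b$ earns $0$, while repeating $wb$ earns $g(w)/(|w|+1)$. So $J$ is not constant.

**The degree.** For a positive controller, with $\mu$ as in A.7,

$$J=\mu^\top K_b\,g(K_0,K_1)\,K_b\mathbf 1 .$$

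The series converges absolutely because $K_0+K_1$ has row sums below one.

The theorem of Amitsur & Levitzki (1950) states that, for any $k\times k$ matrices $Y_1,\dots,Y_j$ with $j\ge2k$,

$$\sum_{\nu\in S_j}\operatorname{sgn}(\nu)\,Y_{\nu(1)}\cdots Y_{\nu(j)}=0 .$$

Apply it to the $2^\ell$ matrices $K_u$ with $u\in\{0,1\}^\ell$. It gives $s_\ell(K_0,K_1)=0$ whenever $2^\ell\ge2k$. Each remaining $s_\ell(K_0,K_1)$ has degree at most $2\ell2^\ell$ in $\theta$. The bound on $D(k)$ follows.

**The dimension.** Suppose that shaping by a bounded $\Phi$ produces a linear process of dimension $n$. We show that, for each $N$, the matrix $\Gamma=(g(uv))_{u,v\in\{0,1\}^N}$ has rank at most $n+2$.

Let $\mathcal H=(\{0,1\}^{2N}b)^*$, and let $W_1,W_2,\dots$ be independent uniform binary words of length $2N$. For $h\in\mathcal H$, put

$$\Phi_T(h)=\frac1T\sum_{t=0}^{T-1}\mathrm E\,\Phi(hW_1b\cdots W_tb).$$

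Along a subsequence, $\Phi_T$ converges pointwise on the countable set $\mathcal H$. The limit $\Phi_\infty$ is bounded and satisfies

$$\Phi_\infty(h)=\mathrm E\,\Phi_\infty(hW_1b).\tag{7}$$

After $h$, the expected total shaped reward along $uvbW_1b\cdots W_tb$ is

$$g(uv)+t\,\mathrm E\,g(W_1)+\mathrm E\,\Phi(huvbW_1b\cdots W_tb)-\Phi(h).$$

By linearity, it is also a function of $u$ plus the product of $\mathbf p_0^\top\mathbf M_{hu}$ with a vector depending on $(v,t)$. Average over $t<T$ and pass to the limit. This shows that the matrix $\big(g(uv)+\Phi_\infty(huvb)\big)_{u,v}$ has rank at most $n+1$.

Now choose a sequence of histories $h$ along which $\Phi_\infty(h)$ tends to its supremum over $\mathcal H$. By (7), each of the finitely many values $\Phi_\infty(huvb)$ tends to that supremum as well. So $\Gamma$ plus a constant matrix has rank at most $n+1$, and $\operatorname{rank}\Gamma\le n+2$.

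Finally, take $\ell\in\Lambda$ and $N=\ell2^{\ell-1}$. For each set $S$ containing half of the binary words of length $\ell$, let $u_S$ list $S$ and let $v_S$ list its complement. Then $g(u_Sv_{S'})$ is $\pm1$ if $S=S'$ and is $0$ otherwise. Hence $\operatorname{rank}\Gamma\ge\binom{2^\ell}{2^{\ell-1}}$. ∎
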